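\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}

\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bV}{\mathbf{Var}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\toD}{\overset{\mathcal{D}}{\rightarrow}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{\bf A short proof of the chi-square limit for the graph-based two-sample test of Chen and Friedman}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The two-sample test of Chen and Friedman is calibrated by a theorem saying that its statistic is asymptotically $\chi^2_2$ under the permutation null distribution. This paper gives a short, self-contained proof. The statistic is determined by one linear form and one quadratic form in the sample labels. Under H\'ajek's coupling, making the labels independent hardly changes either form in mean square. For the quadratic form, this is read off from two special graphs, the star and the complete graph. Lindeberg's replacement and a Gaussian integral finish the proof. Stein's method, conditioning on the sample size, and the formulas for the permutation covariance are all avoided. The same argument covers graphs with a small spectral radius and no dominant centered degree, and so also proves the later extension by Zhu and Chen with two of its conditions removed.
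\end{abstract}

\section{Introduction}
\label{sec:intro}

Similarity graphs make it possible to compare two samples of high-dimensional or non-Euclidean observations without modeling them. \citet{FR79} built a minimum spanning tree on the pooled data and counted the edges joining the two samples. \citet{CF17} found that this count can miss differences in scale, and proposed a statistic $S$ that combines the two within-sample edge counts. Their main result, Theorem 5.1, is that the permutation distribution of $S$ tends to $\chi^2_2$ on sparse graphs without large hubs. It allows a $p$-value to be computed without drawing permutations.

Their proof applies a bound from Stein's method \citep{CS05} to a three-dimensional vector under independent labels, conditions on the sample size, and compares two sets of variance formulas. \citet{CC19} allowed somewhat denser graphs and wrote $S$ as the sum of squares of two uncorrelated statistics. The weakest conditions we know of are those of \citet{ZC24}, who combine conditioning with a finer version of Stein's method. Another route is the method of moments for double-indexed permutation statistics \citep{PMS89}. For a single edge count, \citet{BN18} treat regular graphs by exchangeable pairs, and \citet{Ath26} characterize asymptotic normality when the labels are independent.

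Here we use two classical devices instead. The first is the coupling of \citet{Haj60} between simple random sampling and Bernoulli sampling. It has been used beyond linear statistics before. \citet[Appendix C]{LYW23} prove a second-order H\'ajek coupling for quadratic forms arising in regression adjustment, and this is the closest precedent for our approach. \citet{FM19} compare the two sampling schemes for all low-degree harmonic polynomials, by coupling and martingales. The second device is the replacement method of \citet{Lin22}, which \citet{Rot79} and \citet{MOO10} developed for multilinear forms. \citet[Lemma S14]{TLSD26} recently used it for sums of linear and bilinear terms. Eigenvalue conditions for the normality of quadratic forms are also classical; see \citet{dJ87}.

Our contribution is to show that these devices prove the theorem in about two pages, with every estimate derived on the spot. The coupling error takes a few lines to bound, and the same bound takes care of the centering and the covariance matrix in $S$. The only limit theorems we quote are L\'evy's continuity theorem, Slutsky's theorem and the continuous mapping theorem.

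Section \ref{sec:problem} describes the difficulty. Section \ref{sec:statistic} rewrites the statistic, and Section \ref{sec:asymptotic} states the results. We compare with the earlier proofs in Section \ref{sec:discussion} and conclude in Section \ref{sec:conclusion}. The main proof is in Appendix \ref{sec:proof}.

\section{The problem}
\label{sec:problem}

Under the permutation null distribution, exactly $n$ of the $N$ observations are assigned to the first sample, so the labels are dependent. It is easier to assign each observation independently with probability $n/N$. \citet{CF17} call this the bootstrap null distribution. If $n_X$ is the resulting size of the first sample, the permutation null is recovered by conditioning on $n_X=n$.

This event has probability of order $N^{-1/2}$, so a joint central limit theorem does not by itself determine the conditional limit. For example, a statistic $W$ and the product $W I_{n_X\neq n}$ have the same limit jointly with $(n_X-n)/\sqrt N$, yet the product vanishes under the permutation null. A proof by conditioning therefore needs a further argument, such as a local limit theorem, which is not spelled out in \citet{CF17}.

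We put the two labelings on one probability space, where they differ in about $\sqrt N$ places. This is enough to move the edge counts by the order of their standard deviations, so the counts cannot be compared directly. We first rewrite $S$ in terms of two quantities that are insensitive to the sample size.

\section{The test statistic}
\label{sec:statistic}

Let $G$ be a fixed undirected graph on $\{1,\dots,N\}$ without loops or multiple edges. We identify $G$ with its edge set and write $d_i$ for the degree of node $i$. Let $N=n+m$ with $n,m\geq1$, and let $x_i$ be 1 if observation $i$ is in the first sample and 0 otherwise. Under the permutation null distribution, $(x_1,\dots,x_N)$ is uniform over the zero-one vectors with $n$ ones. The within-sample edge counts are
$$R_1=\sum_{(i,j)\in G}x_ix_j,\qquad R_2=\sum_{(i,j)\in G}(1-x_i)(1-x_j),$$
where each edge is counted once. With $\mu$ and $\Sigma$ the mean and covariance matrix of $R=(R_1,R_2)'$, the statistic is
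$$S=(R-\mu)'\,\Sigma^{-1}(R-\mu).$$

Put $p=n/N$ and $q=m/N$. The standardized labels $y_i=(x_i-p)/\sqrt{pq}$ satisfy
\begin{equation}\label{eq:constraints}
\sum_{i=1}^N y_i=0,\qquad \sum_{i=1}^N y_i^2=N.
\end{equation}
We also center the degrees:
$$c_i=d_i-\frac{2|G|}{N},\qquad V=\sum_{i=1}^Nc_i^2=\sum_{i=1}^N d_i^2-\frac{4|G|^2}{N}.$$
Suppose $V>0$, which forces $|G|>0$. For $z\in\mathbb{R}^N$, define $T(z)=(L(z),Q(z))'$ by
$$L(z)=\frac{1}{\sqrt V}\sum_{i=1}^N c_iz_i,\qquad Q(z)=\frac{1}{\sqrt{|G|}}\sum_{(i,j)\in G}z_iz_j.$$

\begin{lemma}\label{lemma:LQ}
Let $\nu$ and $\Gamma$ be the mean and covariance matrix of $T(y)$. If $\Gamma$ is invertible, then so is $\Sigma$, and
$$S=(T(y)-\nu)'\,\Gamma^{-1}(T(y)-\nu).$$
\end{lemma}

\begin{proof}
Substitute $x_i=p+\sqrt{pq}\,y_i$ and $1-x_i=q-\sqrt{pq}\,y_i$. Since $\sum_i d_iy_i=\sum_i c_iy_i$ by \eqref{eq:constraints},
$$R=|G|\begin{pmatrix}p^2\\ q^2\end{pmatrix}+K\,T(y),\qquad
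K=\begin{pmatrix} p\sqrt{pqV} & pq\sqrt{|G|}\\ -q\sqrt{pqV} & pq\sqrt{|G|}\end{pmatrix}.$$
The determinant of $K$ is positive, $R-\mu=K(T(y)-\nu)$, and $\Sigma=K\Gamma K'$.
\end{proof}

\section{Asymptotics}
\label{sec:asymptotic}

We consider a sequence of graphs in the \emph{usual limiting regime}, in which $N\to\infty$ and $n/N$ has a limit in $(0,1)$. For an edge $e$, let $A_e$ consist of $e$ and the edges sharing a node with it. Let $B_e$ consist of the edges that lie in $A_e$ or share a node with an edge of $A_e$. We write $a_N\asymp N$ if $a_N/N$ is eventually bounded above and below by positive constants.

\begin{theorem}[Chen and Friedman]\label{thm:CF}
Suppose that
$$|G|\asymp N,\qquad \sum_{i=1}^Nd_i^2\asymp N,\qquad V\asymp N,\qquad \sum_{e\in G}|A_e||B_e|=o(N^{1.5}).$$
Then $S\toD\chi^2_2$ under the permutation null distribution in the usual limiting regime.
\end{theorem}

\begin{remark}
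\citet{CF17} write $O(N)$ for $\asymp N$; their proof takes the limits of $|G|/N$ and $V/N$ to lie in $(0,\infty)$. Upper bounds alone would not suffice. For the path $1,2,\dots,N$ with $n=m$, the difference $R_1-R_2=1-x_1-x_N$ has mean 0 and variance $\bP(x_1=x_N)=(n-1)/(2n-1)<1/2$. Since $S\geq (R_1-R_2)^2/\bV(R_1-R_2)$, we get $\liminf\bP(S>2)\geq 1/2$, whereas $\bP(\chi_2^2>2)=e^{-1}$.
\end{remark}

Our proof uses only two features of the graph, and we state them separately. Let $M$ be the adjacency matrix of $G$, and let $\lambda$ be the largest absolute value of its eigenvalues.

\begin{theorem}\label{thm:main}
Suppose that $V>0$ and
\begin{equation}\label{eq:eps}
\varepsilon:=\frac{\max_i|c_i|}{\sqrt V}+\frac{\lambda}{\sqrt{|G|}}\rightarrow0.
\end{equation}
Then, under the permutation null distribution in the usual limiting regime, $\Sigma$ is invertible for all large $N$ and $S\toD\chi^2_2$.
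\end{theorem}

Appendix \ref{sec:proof} proves Theorem \ref{thm:main}. The original theorem is an immediate consequence.

\begin{proof}[Proof of Theorem \ref{thm:CF}]
Take a node of maximum degree $\Delta$. Each of its $\Delta$ edges has $|B_e|\geq|A_e|\geq\Delta$. Hence $\Delta^3=o(N^{1.5})$, that is, $\Delta=o(\sqrt N)$. We have $|c_i|\leq\Delta$, and $\lambda\leq\Delta$ because the row sums of $M$ are at most $\Delta$. As $|G|\asymp N$ and $V\asymp N$, condition \eqref{eq:eps} holds.
\end{proof}

\section{Discussion}
\label{sec:discussion}

Besides normal approximation, the argument of \citet{CF17} has three tasks. It must return from independent labels to permuted ones, compute the permutation moments and match them with the bootstrap moments, and show that the limiting covariance is nonsingular. In Appendix \ref{sec:proof}, one mean-square estimate does all three. The normal approximation then needs only a Taylor expansion and a Gaussian integral, with no dependency neighborhoods.

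The shorter proof also reaches further. Let $N_{sq}$ be the number of 4-cycles in $G$. Theorem 1 of \citet{ZC24} gives $S\toD\chi^2_2$ under the three conditions
\begin{equation}\label{eq:ZC}
\sum_i d_i^2=o(|G|^{1.5}),\qquad N_{sq}=o(|G|^2),\qquad \sum_i|c_i|^3=o(V^{1.5}),
\end{equation}
together with
$$\sum_i c_i^3=o\big(V\sqrt{|G|}\big),\qquad \sum_i\sum_{j\neq k}M_{ij}M_{ik}c_jc_k=o(|G|V).$$
Counting closed walks of length four gives
$$\lambda^4\leq\operatorname{tr}(M^4)=8N_{sq}+2\sum_id_i^2-2|G|.$$
Since also $\max_i|c_i|^3\leq\sum_i|c_i|^3$, the conditions \eqref{eq:ZC} already imply \eqref{eq:eps}. Thus the last two conditions can be dropped, and the first can be relaxed to $\sum_i d_i^2=o(|G|^2)$.

\section{Conclusion}
\label{sec:conclusion}

Once $S$ is expressed through centered labels and centered degrees, fixing the sample sizes has a negligible effect in mean square. The $\chi^2_2$ limit then reduces to a computation with independent Gaussian variables. This proves the theorem of Chen and Friedman in full, under the single condition \eqref{eq:eps} on the graph.

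\appendix

\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

Let $U_1,\dots,U_N$ be independent and uniform on $(0,1)$. Set $x_i=1$ if $U_i$ is among the $n$ smallest values, and $x_i=0$ otherwise. This realizes the permutation null distribution, and we define $y$ from $x$ as before. Set also
$$\xi_i=\frac{I_{U_i\leq p}-p}{\sqrt{pq}}.$$
The $\xi_i$ are independent with mean 0 and variance 1. The pairs $(y_i,\xi_i)$ are exchangeable, and $|y_i|,|\xi_i|\leq(pq)^{-1/2}$. Let $Z\sim\cN(\mathbf{0},I_N)$ be independent of the $U_i$.

Fix $a,b\in\mathbb{R}$ and put $f=aL+bQ$. From here on, $O(\cdot)$ denotes an upper bound on the absolute value, with a constant depending only on $a$, $b$ and a positive lower bound for $pq$. We will prove three estimates:
\begin{enumerate}[(i)]
\item $\bE\|T(y)-T(\xi)\|_2^2=O(N^{-1/2}+\varepsilon^2)$.
\item $\bE e^{\ri f(\xi)}-\bE e^{\ri f(Z)}=O(\varepsilon)$.
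\item $\bE e^{\ri f(Z)}=\exp\{-(a^2+b^2)/2+O(\varepsilon)\}$ for large $N$.
\end{enumerate}

These imply the theorem. By (ii), (iii) and L\'evy's continuity theorem, $T(\xi)\toD\cN(\mathbf{0},I_2)$. By (i), $T(y)$ has the same limit. The variables $\xi_i$ and $\xi_i\xi_j$, $i<j$, have mean zero and are orthonormal, so $T(\xi)$ has mean $\mathbf{0}$ and covariance $I_2$. Hence (i) and the Cauchy--Schwarz inequality give $\nu\to\mathbf{0}$ and $\Gamma\to I_2$. Lemma \ref{lemma:LQ} now shows that $\Sigma$ is eventually invertible and, with Slutsky's theorem, that $S\toD\chi^2_2$.

In proving the estimates, we use $\|Mz\|_2\leq\lambda\|z\|_2$ for the coordinate vectors and for the vector of ones, which gives
\begin{equation}\label{eq:degrees}
d_k\leq\lambda^2,\qquad \sum_{i=1}^N d_i^2\leq N\lambda^2.
\end{equation}

\subsection{Proof of (i): from permuted to independent labels}

One of the sets $\{i:x_i=1\}$ and $\{i:U_i\leq p\}$ contains the other. So $y$ and $\xi$ differ in exactly $|n_X-n|$ coordinates, where $n_X\sim\text{Binomial}(N,p)$ is the size of the second set. By exchangeability,
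$$\bP(y_1\neq\xi_1)=\frac{\bE|n_X-n|}{N}\leq\frac{\sqrt{Npq}}{N}\leq N^{-1/2}.$$
The differences $\delta_i=y_i-\xi_i$ and $w_{ij}=y_iy_j-\xi_i\xi_j$ are bounded, so their second moments are $O(N^{-1/2})$.

For the linear form, $\sum_ic_i=0$ gives $\sum_{i\neq j}c_ic_j=-V$, and therefore
$$\bE\big(L(y)-L(\xi)\big)^2=\bE\delta_1^2-\bE\delta_1\delta_2\leq2\,\bE\delta_1^2=O(N^{-1/2}).$$

For the quadratic form, let $\alpha=\bE w_{12}^2=O(N^{-1/2})$, $\beta=\bE w_{12}w_{13}$ and $\gamma=\bE w_{12}w_{34}$. By exchangeability, \emph{every} simple graph $H$ on $\{1,\dots,N\}$ satisfies
\begin{equation}\label{eq:H}
\bE\Big(\sum_{(i,j)\in H}w_{ij}\Big)^2=\alpha|H|+\beta s_H+\gamma t_H,
\end{equation}
where $s_H$ counts the ordered pairs of distinct edges that share a node, and $t_H$ counts the ordered pairs of disjoint edges. We bound $\beta$ and $\gamma$ by choosing two graphs for which \eqref{eq:constraints} evaluates the sum of the $y_iy_j$.

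\begin{itemize}
\item Let $H$ be the star joining node 1 to all other nodes. The sum in \eqref{eq:H} equals $-y_1^2-\sum_{j>1}\xi_1\xi_j$, whose second moment is $O(N)$. Here $|H|=N-1$, $s_H=(N-1)(N-2)$ and $t_H=0$. Hence $\beta=O(N^{-1})$.

\item Let $H$ be the complete graph. The sum equals $-N/2-\sum_{i<j}\xi_i\xi_j$, whose second moment is $O(N^2)$. Here $|H|\leq N^2$, $s_H\leq N^3$ and $t_H=\binom N2\binom{N-2}2$. Hence $\gamma=O(N^{-2})$.
\end{itemize}

Now take $H=G$. By \eqref{eq:degrees}, $s_G\leq\sum_id_i^2\leq N\lambda^2$ and $t_G\leq|G|^2\leq N\sum_id_i^2\leq N^2\lambda^2$. Dividing \eqref{eq:H} by $|G|$ gives
$$\bE\big(Q(y)-Q(\xi)\big)^2=\alpha+O(\lambda^2/|G|)=O(N^{-1/2}+\varepsilon^2).$$

\subsection{Proof of (ii): from independent labels to Gaussians}

Replace $\xi_k$ by $Z_k$ for $k=1,\dots,N$ in turn. At step $k$ the other coordinates are $z_j=Z_j$ for $j<k$ and $z_j=\xi_j$ for $j>k$. As a function of its $k$th coordinate, $f$ equals $F_k+z_kD_k$, where
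$$D_k=\frac{a\,c_k}{\sqrt V}+\frac{b}{\sqrt{|G|}}\sum_{j}M_{kj}z_j$$
and $(F_k,D_k)$ is independent of $(\xi_k,Z_k)$. The variables $\xi_k$ and $Z_k$ have the same first two moments, and $|e^{\ri t}-1-\ri t+t^2/2|\leq|t|^3/6$ for real $t$. Thus
$$\big|\bE e^{\ri(F_k+\xi_kD_k)}-\bE e^{\ri(F_k+Z_kD_k)}\big|\leq\frac{\bE|\xi_k|^3+\bE|Z_k|^3}{6}\,\bE|D_k|^3=O\big(\bE|D_k|^3\big).$$
The sum $\sum_jM_{kj}z_j$ has $d_k$ independent terms with mean 0 and variance 1. Its fourth moment is at most $d_k\max_j\bE z_j^4+3d_k^2=O(d_k^2)$, so its third absolute moment is $O(d_k^{3/2})$. By \eqref{eq:degrees} and the definition of $\varepsilon$,
$$\bE|D_k|^3=O\bigg(\frac{|c_k|^3}{V^{3/2}}+\frac{d_k^{3/2}}{|G|^{3/2}}\bigg)=O(\varepsilon)\bigg(\frac{c_k^2}{V}+\frac{d_k}{|G|}\bigg).$$
The last factor sums to 3 over $k$, which proves (ii).

\subsection{Proof of (iii): the Gaussian case}

Write $f(z)=u'z+\frac12z'\Theta z$ with $u_i=ac_i/\sqrt V$ and $\Theta=bM/\sqrt{|G|}$. Since $\operatorname{tr}(M)=0$ and $\operatorname{tr}(M^2)=2|G|$, the eigenvalues $\theta_k$ of $\Theta$ satisfy
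$$\sum_k\theta_k=0,\qquad\sum_k\theta_k^2=2b^2,\qquad\max_k|\theta_k|\leq|b|\,\varepsilon.$$
Let $v_k$ be the coordinates of $u$ in a corresponding orthonormal eigenbasis, so that $\sum_kv_k^2=a^2$. By rotation invariance, $f(Z)$ has the distribution of $\sum_k(v_kZ_k+\theta_kZ_k^2/2)$. For real $v$ and $|\theta|\leq1/2$, the Gaussian integral is
\begin{align*}
\bE\exp\Big\{\ri\Big(vZ_1+\frac{\theta Z_1^2}{2}\Big)\Big\}
&=\exp\Big\{-\frac12\log(1-\ri\theta)-\frac{v^2}{2(1-\ri\theta)}\Big\}\\
&=\exp\Big\{\frac{\ri\theta}2-\frac{\theta^2}4-\frac{v^2}2+O\big(|\theta|(\theta^2+v^2)\big)\Big\},
\end{align*}
with the principal branch of the logarithm. For large $N$ this applies to every pair $(v_k,\theta_k)$, and multiplying over $k$ gives (iii). \qed

\end{document}
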